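# Languages near hyperplanes: what a string kernel can define with a threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** A planar language is the preimage of a hyperplane under the feature map of a string kernel. In practice membership is tested by comparing the distance to the hyperplane with a threshold. We ask which languages arise when this threshold lies in a true gap. For every kernel with fading memory, including the gap-weighted kernels of all orders, such a language is the preimage of finitely many parallel hyperplanes of a spectrum kernel. In particular it is mildly context-sensitive. This follows from an exact characterisation, a counterpart of Rabin's isolated cut-point theorem for unbounded feature maps. For the gap-weighted kernel of order two, the homomorphic images of the planar languages with a gap are exactly the blind counter languages. Without a gap they are all the recursively enumerable languages.

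**Keywords** Kernel methods · Planar languages · Isolated cut-points

## 1 Introduction

A string kernel turns a language into a set of points, which a learner can then describe geometrically. Clark, Costa Florêncio and Watkins (2011) describe it by its affine hull. Their most expressive examples use the gap-weighted kernel, which is injective for suitable decay factors and can represent cross-serial dependencies.

Their theory concerns points lying exactly on a hyperplane, whereas their implementation accepts every string within a threshold of it. They report that the threshold was easy to choose, as squared residuals were generally either around $10^{-10}$ or above $0.1$. This suggests a question. *For which languages does such a gap persist over strings of all lengths?*

We show that a persistent gap forces the language to be definable by counting contiguous substrings of bounded length. More precisely, membership depends only on whether some integer linear function of these counts lies in a given finite set (Theorem 1). The result holds in any dimension, and for any rate at which the kernel's memory fades.

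The gap also explains the relation to mild context-sensitivity, which motivated the formalism. With a gap, every language is multiple context-free (Corollary 9). Without one, the kernel of order two can already simulate Turing machines (Theorem 11).

### 1.1 Techniques

It is not enough to truncate the kernel to short substrings, since the truncation error grows with the length of the string and eventually exceeds any gap. Instead we find the substrings that the language can repeat indefinitely. On these the residual is exactly a weighted substring count, up to boundary terms. The main difficulty is then to exclude strings that look like members through every short window, but accumulate many small errors. We do this by pumping at several scales at once.

### 1.2 Previous work

Rabin (1963) proved that a probabilistic automaton with an isolated cut-point accepts a regular language. Chatterjee et al. (2010) proved analogues for discounted-sum and deterministic limit-average automata. These results concern bounded functions. Our feature maps are unbounded, and our languages need not be context-free.

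Exact planarity of cross-serial dependencies is due to Clark et al. (2006), and injectivity is studied by Clark and Watkins (2008). Seki (2012) obtained undecidability results for unweighted subsequence counts. We know of no earlier description of the planar languages that admit a gap.

Three ideas are borrowed. Our fading condition is a finite-string version of the condition of Walters (1978) in ergodic theory. Lemma 2 uses the rearrangements of Ukkonen (1992) and Pevzner (1995), in the form given by Karhumäki et al. (2017). The first step of Lemma 4 is the dense orbit argument of Livšic (1971).

### 1.3 Outline

Section 2 defines the kernels. Section 3 states and proves the characterisation. Section 4 applies it to the gap-weighted kernel, and Sect. 5 revisits the experimental examples.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet. Substrings are always contiguous, and $|w|_a$ is the number of occurrences of the letter $a$ in $w$.

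The de Bruijn graph $B_j$ has vertices $\Sigma^j$ and edges $\Sigma^{j+1}$, each edge running from its prefix to its suffix. A string $w$ of length at least $j$ is a walk in $B_j$, and $N_j(w)$ is its vector of edge counts. A *loop at* a string $p$ is a nonempty string $c$ such that $pc$ ends in $p$. Thus closed walks are labelled by loops. We write $[c]$ for the edge counts of a closed walk.

A vector of edge values is *balanced* if inflow equals outflow at every vertex. A *circulation* is a balanced vector of nonnegative integers, and is a sum of simple cycles. If a walk uses every edge in the support of a circulation, we can *insert* the circulation into the walk, one cycle at a time, without changing its ends.

A sequence of strings is *monotone at level $j$* if all its terms have the same first vertex and the same last vertex in $B_j$, and each coordinate of $N_j$ is either constant, or positive and strictly increasing. The latter coordinates are the *growing edges*. Every infinite sequence of distinct strings has a monotone subsequence.

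### 2.1 Kernels

The *spectrum map* $\sigma_K(w)$ counts the substrings of length $K$ in $\#^{K-1}w\#^{K-1}$, where $\#$ is a boundary symbol.

The *gap-weighted map* of order $r$, with decay $0<\lambda<1$, has one coordinate for each string of length $r$. An occurrence of that string as a subsequence at positions $i_1<\dots<i_r$ contributes $\lambda^{i_r-i_1+1}$.

**Definition 1** A map $f$ from $\Sigma^*$ to a Hilbert space is *fading* if
$$\delta(j)=\sup\{\|f(xpy)-f(xp)-f(py)+f(p)\| : x,p,y\in\Sigma^*,\ |p|\ge j\}$$
tends to $0$ as $j\to\infty$.

For $\sigma_K$ we have $\delta(K)=0$. For the gap-weighted map, only occurrences that begin in $x$ and end in $y$ survive the cancellation, so $\delta(j)\le\sum_{l\ge j+2}l^r\lambda^l$. Finite direct sums and continuous affine images of fading maps are fading.

## 3 Representations

As in Clark et al. (2011), a hyperplane is a finite-dimensional affine subspace, and its preimage under a feature map $\phi$ is a *planar language*.

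A threshold $\theta\ge0$ is *isolated* for a hyperplane $H$ if, for some $\gamma>0$, no string has $\operatorname{dist}(\phi(w),H)\in(\theta,\theta+\gamma)$. The threshold *accepts* the strings at distance at most $\theta$. If $0$ is isolated, we say that $\phi^{-1}(H)$ is *planar with a gap*.

**Definition 2** A map $f$ *isolates* $L$ if $f(L)$ is bounded and there is a $\gamma>0$ such that $\|f(v)-f(w)\|\ge\gamma$ for all $v\in L$ and $w\notin L$.

The residual of $\phi(w)$ from $H$ is a continuous affine function of $\phi(w)$. So if $\phi$ is fading, the language accepted by an isolated threshold is isolated by a fading map.

**Theorem 1** *A language $L$ is isolated by some fading map if and only if there are an integer $K$, an integer matrix $A$ and a finite set $F$ such that*
$$L=\{w : A\,\sigma_K(w)\in F\}.\tag{1}$$

If (1) holds, the fading map $A\sigma_K$ isolates $L$ with $\gamma=1$. Every finite language has the form (1), with $A$ the identity and $K$ large.

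For the rest of this section, let $f$ be a fading map that isolates an infinite language $L$ with constant $\gamma$. Fix $k\ge1$ with $8\delta(k)<\gamma$.

### 3.1 Rearranging and inserting

**Lemma 2** *Let $j\ge k$. If two walks in $B_j$ have the same first vertex, last vertex and edge counts, then both or neither are in $L$.*

*Proof* By Karhumäki et al. (2017, Proposition 3.3), two such walks are connected by a sequence of moves of the following kind. Cut the walk into five subwalks, of which the second and fourth have the same start and the same end, and exchange those two.

The value of $f$ on the whole walk is within $4\delta(j)$ of the sum of its values on the five subwalks, minus the sum of its values on the four cut vertices. A move preserves this expression. It therefore changes $f$ by at most $8\delta(j)<\gamma$, and preserves membership. □

Let $\xi$ be a left-infinite string, with suffix $\xi_{(j)}$ of length $j$. By Definition 1 the limit
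$$\psi(\xi;y)=\lim_{j\to\infty}\big(f(\xi_{(j)}y)-f(\xi_{(j)})\big)$$
exists. It satisfies $\psi(\xi;yy')=\psi(\xi;y)+\psi(\xi y;y')$, and for every suffix $p$ of $\xi$,
$$\|\psi(\xi;y)-(f(py)-f(p))\|\le\delta(|p|).\tag{2}$$

For nonempty $c$ put $\alpha(c)=\psi(\cdots ccc;c)$, so that $\alpha(c^t)=t\alpha(c)$. If $c$ is a loop at $p$, then
$$\|f(xpcy)-f(xpy)-\alpha(c)\|\le4\delta(|p|).\tag{3}$$
Indeed, $f(xpcy)-f(xpc)$ and $f(xpy)-f(xp)$ are both within $\delta(|p|)$ of $f(py)-f(p)$. Also $p$ is a suffix of $\cdots ccc$, so $f(xpc)-f(xp)$ and $\alpha(c)$ are both within $\delta(|p|)$ of $f(pc)-f(p)$.

### 3.2 Repeatable substrings

A set $E$ of edges of $B_k$ is *abundant* if, for every $t$, some string of $L$ uses each edge of $E$ at least $t$ times. A maximal abundant set is the set of growing edges of a monotone sequence $w_0,w_1,\ldots$ in $L$. It is the support of the circulation $N_k(w_1)-N_k(w_0)$, so its connected components are strongly connected.

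We call these components *pieces*. There are finitely many pieces, and those from different maximal sets may overlap. A string is *smooth* if it is a substring of a walk in a piece.

Given an abundant set $E$, a position $i$ of $w$ is a *defect* if $i\le k$ or the edge ending at $i$ is outside $E$. For each $w$ choose $E$ to minimise the number of defects, and call this number $d(w)$. A substring containing no defect is smooth.

The function $d$ is bounded on $L$. For there are only finitely many non-abundant sets, so there is a $t$ such that, in every string of $L$, the edges used at least $t$ times form an abundant set.

**Lemma 3** *For each piece $C$ there is a linear map $\ell_C$ such that $\alpha(c)=\ell_C([c])$ for every closed walk $c$ in $C$.*

*Proof* Linear relations among integer vectors are generated by integer relations. So suppose that $\sum_i[c_i]=\sum_j[c_j']=Z$ for closed walks in $C$. We must show that $D=\sum_i\alpha(c_i)-\sum_j\alpha(c'_j)$ is zero.

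Take a monotone sequence $(w_n)$ in $L$ whose growing edges include $C$. Given $t$, choose $n$ with $N_k(w_n)-N_k(w_0)\ge tZ$, and insert the circulation $N_k(w_n)-N_k(w_0)-tZ$ into $w_0$. Then insert either all the $c_i^t$ or all the $(c'_j)^t$. Both results are in $L$ by Lemma 2. By (3), their images differ by $tD$, up to an error bounded independently of $t$. Since $f(L)$ is bounded, $D=0$. □

We now replace the separate maps $\ell_C$ by one system of weights.

**Lemma 4** *There are $m\ge k$, a decomposition $f=g+U+h$ and a nonincreasing function $\eta(j)\to0$ with the following properties.*

(a) *$g(w)$ is a sum of vector weights over the substrings of $w$ of length $m+1$. A closed walk $c$ in $B_m$ that lies in a piece has total weight $\alpha(c)$.*

(b) *$U$ is bounded, and $\|U(w)-U(w')\|\le\eta(j)$ if $w$ and $w'$ share their last $j\ge m$ letters.*

(c) *$\|h(xpy)-h(xp)-h(py)+h(p)\|\le\eta(|p|)$ if $|p|\ge m$.*

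(d) *$\|h(xpy)-h(xp)\|\le\eta(|p|)$ if $|p|\ge m$ and $py$ is smooth.*

*Proof* Let $X_C$ be the compact set of left-infinite walks in $C$, and let $X=\bigcup_C X_C$. Call a function on a closed set of left-infinite strings *simple* if it is continuous and takes finitely many values. By compactness it depends only on a suffix of bounded length, so it extends to a simple function on all left-infinite strings.

*One piece.* For $\xi y\in X_C$, let $\chi(\xi;y)$ be $\psi(\xi;y)$ minus the value of $\ell_C$ on the edges traversed while reading $y$. Extend some $\xi_0\in X_C$ letter by letter to $\xi_1,\xi_2,\ldots\in X_C$, so that every finite walk in $C$ is eventually read. This sequence is dense in $X_C$.

For $\xi_t=\xi_0y$ put $u_C(\xi_t)=\chi(\xi_0;y)$. Suppose that $t<t'$, and that $\xi_t$ and $\xi_{t'}=\xi_tc$ share their last $j\ge k$ letters. Then $c$ is a loop at this suffix, so Lemma 3 and (2) give
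$$\|u_C(\xi_{t'})-u_C(\xi_t)\|=\|\psi(\xi_t;c)-\alpha(c)\|\le2\delta(j).$$
Thus $u_C$ is well defined and extends continuously to $X_C$. By density,
$$\chi(\xi;y)=u_C(\xi y)-u_C(\xi)\qquad(\xi y\in X_C)\tag{4}$$
for single letters $y$, and hence for all $y$.

*Two pieces.* We claim that $D=u_C-u_{C'}$ is simple on $X_C\cap X_{C'}$. By (4), on this set $D(\xi y)-D(\xi)$ depends only on $y$ and the last vertex of $\xi$.

Take two points sharing their last $k+|\Sigma|^k$ letters. This common suffix repeats a vertex. So the points are $\xi y$ and $\xi'y$, where $\xi$ and $\xi'$ end at the base of a closed walk $c$ lying in both pieces. For every $t$,
$$D(\xi y)-D(\xi'y)=D(\xi)-D(\xi')=D(\xi c^t)-D(\xi'c^t).$$
The last expression tends to $0$ by uniform continuity, which proves the claim.

*All pieces.* We construct a continuous $u$ on $X$ such that every $u-u_C$ is simple on $X_C$. Suppose that $u$ has been defined on a union $Y$ of some of these sets. For the next piece $C$, the claim shows that $u-u_C$ is simple on $Y\cap X_C$. Extend it to a simple function on $X_C$ and add $u_C$. This extends $u$ as required.

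By (4), the function $\xi a\mapsto\psi(\xi;a)-u(\xi a)+u(\xi)$, where $a$ is a letter, is simple on each $X_C$, and hence on $X$. It depends only on the last $m+1$ letters, for some $m\ge k$. Use its values as weights, with weight zero for non-smooth strings. Telescoping gives (a).

Every smooth string is a suffix of a point of $X$. Fix one such point for each, and let $U(w)$ be the value of $u$ at the point fixed for the longest smooth suffix of $w$. Let $\omega(j)$ be the largest distance between values of $u$ at points sharing their last $j$ letters, and put $\eta=2\delta+2\omega$.

If two strings share their last $j$ letters, their longest smooth suffixes either coincide or both have length at least $j$. This gives (b), even with $\omega$ in place of $\eta$. For $h=f-g-U$, (c) follows because the terms in $g$ cancel.

For (d), choose $\xi$ ending in $p$ with $\xi y\in X$. Then $f(xpy)-f(xp)$ is within $2\delta(|p|)$ of
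$$\psi(\xi;y)=g(xpy)-g(xp)+u(\xi y)-u(\xi).$$
Finally, $u(\xi y)$ and $u(\xi)$ are within $\omega(|p|)$ of $U(xpy)$ and $U(xp)$ respectively. □

**Lemma 5** *The set $g(L)$ is finite.*

*Proof* Appending one letter changes each of $f$, $g$ and $U$, and hence $h$, by a bounded amount. A string of $L$ consists of boundedly many defects and smooth substrings, so $h(L)$ is bounded by Lemma 4(d). Thus $g(L)$ is a bounded subset of a finite-dimensional space.

Suppose it is infinite. Take a sequence $(w_n)$ in $L$, monotone at level $m$, whose values under $g$ are distinct and converge. Let $c_1,\dots,c_r$ be the simple cycles formed by its growing edges. Each lies in a piece. Fix a place in $w_0$ for each $c_i$, and let $w(\mathbf t)$ be the result of inserting $c_i^{t_i}$ there, for all $i$.

Choose $T$ with $4r\delta(T)<\gamma/2$. For large $n$ we can write
$$N_m(w_n)-N_m(w_0)=\sum_it_i[c_i],\qquad N_m(w_{n+1})-N_m(w_n)=\sum_ib_i[c_i]$$
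with integers $t_i\ge T$ and $b_i\ge0$. Also, for large $n$, the vector
$$D=g(w_{n+1})-g(w_n)=\sum_ib_i\alpha(c_i)$$
satisfies $0<\|D\|<\gamma/2$.

By Lemma 2, $w(\mathbf t)\in L$. To pass from $w(\mathbf t+j\mathbf b)$ to $w(\mathbf t+(j+1)\mathbf b)$, we insert each $c_i^{b_i}$ directly after a copy of $c_i^T$. By (3) this changes $f$ by at most $\|D\|+4r\delta(T)<\gamma$. Hence all these strings are in $L$. Their values $g(w_n)+jD$ are unbounded, a contradiction. □

### 3.3 Profiles

Given $T\ge1$, *mark* the first $T$ and last $T$ letters of $w$ (all letters if $|w|<T$), and every letter lying in a non-smooth substring of length $T$. Write
$$w=z_0\,y_1z_1\cdots y_rz_r,\tag{5}$$
where the *$T$-blocks* $z_i$ are the maximal intervals of marked letters. We use two immediate facts.

* A substring of length at most $T$ containing an unmarked letter is smooth.
* Since every non-smooth substring contains a defect, $r\le d(w)+1$, and at most $2T(d(w)+1)$ letters are marked.

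The *$T$-profile* of $w$ consists of $z_0$, $z_r$ and the multiset of all its $T$-blocks. Write $w\equiv_nv$ if $g(w)=g(v)$ and the $T$-profiles of $w$ and $v$ agree for all $T\le n$. Put
$$L_n=\{w: w\equiv_nv\text{ for some }v\in L\}.$$
These languages decrease with $n$ and contain $L$. We shall show that they reach it.

**Lemma 6** *Every $L_n$ has the form (1).*

*Proof* Let $b$ bound the number of marked letters in strings of $L$, for all $T\le n$. Let $G(w)$ list $g(w)$ and, for every $T\le n$:

* the number of marked letters;
* for each nonempty $z$ with $|z|\le b$, the number of blocks equal to $z$, and indicators of whether the first and last blocks equal $z$.

Each entry is a sum, over positions, of a function of a bounded window of the padded string. So $G$ is linear in $\sigma_K$ for large $K$. The set $G(L)$ is finite by Lemma 5. For $v\in L$, we have $G(w)=G(v)$ exactly when $w\equiv_nv$.

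Take an integer matrix $A$ that annihilates the same rational vectors as this linear map, and let $F=A\sigma_K(L)$. □

We next estimate $f$ from a profile. A *$j$-segment*, for $j\ge m$, is an interval of a string that is smooth when taken together with the $j$ letters before it. Its *cost* is $\eta(j)$.

Fix $q\ge m$, and consider any factorisation of the shape (5) with $r\ge1$ and all $|z_i|\ge q$. Let $p_i$ be the prefix of $z_i$ of length $q$, and call the intervals $y_ip_i$ *links*. If the links are divided into segments of total cost $\kappa$, Lemma 4(c,d) gives
$$\Big\|h(w)-h(z_0)-\sum_{i=1}^r\big(h(z_i)-h(p_i)\big)\Big\|\le r\eta(q)+\kappa .$$
Suppose that $v$ has such a factorisation with the same $z_0$, the same $z_r$ and the same multiset of $z_i$, with cost $\kappa'$. If $g(v)=g(w)$, then by Lemma 4(b),
$$\|f(w)-f(v)\|\le(2r+1)\eta(q)+\kappa+\kappa'.\tag{6}$$

We divide the links as follows. Take the factorisation into $2q$-blocks, with $1\le r\le s+1$, and a set $P$ of at most $s$ positions. A letter is *free* if its distance from every marked letter and every position of $P$ exceeds $q$. A *stretch* $S$ is a maximal interval of free letters, and $S^+$ is $S$ extended by $q$ letters on each side. There are at most $r+s\le2s+1$ stretches. Each $S^+$ avoids $P$, and the added letters are neither free nor marked.

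Remove from the links every stretch, together with the $q$ letters after it. At most $3q(r+s)$ letters remain, in at most $2r+s$ intervals. Cut these into at most $5r+4s\le9s+5$ *short parts* of length at most $q$.

A short part together with its $q$ preceding letters has length at most $2q$ and contains an unmarked letter. So each short part is a $q$-segment. Neither it nor its $q$ preceding letters include a free letter.

**Lemma 7** *If $q\ge m$, $w\equiv_{2q}v$ and $d(w),d(v)\le s$, then $\|f(w)-f(v)\|\le(24s+15)\eta(q)$.*

*Proof* If $r=0$ then $w=v$. Otherwise, in each string take $P$ to be the set of defects. Every $S^+$ is smooth, so each stretch with the $q$ letters after it is a $q$-segment. The total cost for each string is at most $(11s+6)\eta(q)$. Now apply (6). □

### 3.4 Bounding the defects

A string of $L_n$ might pass from one piece to another very many times, through long walks common to both. No bounded window need see these passages, yet each may contribute an error. The next lemma rules this out.

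**Lemma 8** *For some $n$, the function $d$ is bounded on $L_n$.*

*Proof* Let $s$ bound $d$ on $L$, and fix $q\ge m$ with $(24s+15)\eta(q)<\gamma/2$. Suppose that for every $n$ there are $w_n\equiv_nv_n$ with $v_n\in L$ and $d(w_n)>n$. We consider only large $n$. Then $w_n\ne v_n$, so both have more than one $2q$-block.

Match the $n$-blocks of $w_n$ with those of $v_n$. Let $P_n$ be the positions of $w_n$ that correspond to defects inside the blocks of $v_n$. Then $|P_n|\le s$. Every substring of $w_n$ of length at most $n$ that avoids $P_n$ is smooth, since it either contains an unmarked letter or lies in an $n$-block. Form the stretches of $w_n$ using $P_n$ and the $2q$-blocks.

*Step 1: recording the changes of piece.* Define a finite graph $\Gamma$, independent of $n$. Its vertices are the pairs $(C,p)$, where $p\in\Sigma^m$ is a walk in the piece $C$. It has two kinds of edge.

* Each string of length $m+1$ that is a walk in $C$ gives a *reading edge* in the layer $C$, as in $B_m$, with its weight under $g$.
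* Each simple cycle $c$ of $B_m$ through $p$ that lies in both $C$ and $C'$ gives a *switch* $e$ from $(C,p)$ to $(C',p)$. We allow $C=C'$. A switch reads nothing and has weight zero. Let $c_e$ be the copy of $c$ in the layer $C$.

Cut each stretch $S$ into chunks of length $b=\lfloor n/3\rfloor\ge q$, the last possibly shorter. Extend each chunk by $b$ letters on each side, as far as $S^+$ allows. The result is smooth, so we can assign to the chunk a piece containing it.

Every chunk except the last lies both in its own piece and in that of the next chunk. As a walk in $B_m$, it decomposes into a simple path and simple cycles. Hence some simple cycle has all its edges used at least $R_n$ times in the chunk, where $R_n\to\infty$ depends only on $n$.

Lift $S$ to a walk in $\Gamma$, starting from the $m$ letters before $S$ in the piece of the first chunk. In each chunk except the last, switch to the next piece at the last visit to a vertex of the chosen cycle, using the switch of that cycle. Let $M_n$ count the edges in the lifts of all stretches. For every switch $e$,
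$$M_n(e')\ge R_nM_n(e)\qquad\text{for all edges }e'\text{ of }c_e.\tag{7}$$

*Step 2: a circulation at each scale.* Let $\Lambda$ be an integer matrix whose rational kernel consists of the balanced rational vectors on $\Gamma$ of total weight zero.

The imbalance of $M_n$ takes finitely many values, since there are boundedly many stretches. So does its weight, since $g(w_n)\in g(L)$ and only boundedly many letters of $w_n$ are not free. We can therefore pass to a subsequence on which:

* $\Lambda M_n$ is constant;
* each coordinate of $M_n$ is constant, or is positive and tends to infinity;
* all ratios of positive coordinates converge in $[0,\infty]$;
* $(w_n)$ is monotone at level $k$.

Let $I_0$ be the set of positive constant coordinates. Group the unbounded coordinates into classes $I_1,\dots,I_J$ of increasing order of growth. By (7), if a switch $e$ is in $I_j$, then all edges of $c_e$ are in higher classes.

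For each $j\ge1$ there is a circulation $\mu_j$ of weight zero with support exactly $I_{\ge j}=I_j\cup\dots\cup I_J$. To see this, let $a_n$ be one plus the sum of the coordinates of $M_n$ outside $I_{\ge j}$, and set those coordinates to zero. The resulting vector has image $O(a_n)$ under $\Lambda$. Its distance from the subspace of $\ker\Lambda$ supported on $I_{\ge j}$ is therefore $O(a_n)$. All its coordinates in $I_{\ge j}$ grow faster than $a_n$. So for large $n$ its orthogonal projection onto this subspace is positive on $I_{\ge j}$. The projection is rational, and clearing denominators gives $\mu_j$.

*Step 3: pumping.* Fix one $n$ in the subsequence, and put $M'=M_n+\sum_jt_j\mu_j$. We choose the positive integers $t_1,\dots,t_J$ in turn.

For a switch $e\in I_j$, the value $M'(e)$ depends only on $t_1,\dots,t_j$. Once it is fixed, choose $T_e\ge m$ with
$$M'(e)\,\eta(T_e)<\frac{\gamma}{2|\Gamma|},$$
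where $|\Gamma|$ is the number of edges of $\Gamma$. Choose each $t_j$ large enough that
$$Z=M'-M_n-\sum_{e}T_eM'(e)[c_e]$$
is nonnegative on $I_j$, the sum being over the switches in use. This is possible because only switches from lower classes contribute to these coordinates. The $t_j$ can all be taken as large as we wish.

Now $Z$ is a circulation supported on edges used by the lifts. Insert its cycles into them. Then insert $c_e^{T_e}$ immediately before every passage through every switch $e$. The new walks have the same ends as before, and total count $M'$. Replace the stretches of $w_n$ by the strings these walks read, obtaining a string $w'$. Since each $\mu_j$ has weight zero, $g(w')=g(w_n)=g(v_n)$.

The string $w'$ inherits a factorisation of the shape (5) with the same $z_i$, and its short parts are still $q$-segments. Take each new stretch with the $q$ letters after it, and cut it at the switches. Each part lies in one piece, since the lifts have kept their ends. The first part is a $q$-segment. A part following a switch $e$ is a $T_e$-segment, because the cycle just repeated also lies in the new piece.

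The total cost is thus less than $(11s+6)\eta(q)+\gamma/2$. The cost for $v_n$ is at most $(11s+6)\eta(q)$, as in Lemma 7. By (6), $\|f(w')-f(v_n)\|<\gamma$, so $w'\in L$.

Let $E$ be the set of growing edges of $(w_n)$ in $B_k$. As only boundedly many letters are not free, each edge of $E$ is a suffix of a reading edge in $I_{\ge1}$. So we can make $w'$ use every edge of $E$ as often as we wish, and $E$ is abundant. But then $d(w_n)$ is bounded along the subsequence, a contradiction. □

*Proof of Theorem 1* By Lemma 8, choose $n$ and $s$ with $d\le s$ on $L_n$. Choose $q\ge m$ with $(24s+15)\eta(q)<\gamma$, and put $n'=\max(n,2q)$. By Lemma 7, every $w\in L_{n'}$ satisfies $\|f(w)-f(v)\|<\gamma$ for some $v\in L$. Hence $L=L_{n'}$, and Lemma 6 applies. □

## 4 Expressive power

A *blind counter automaton* is a finite automaton whose transitions each carry a string and a vector in $\mathbb Z^d$. It accepts along the paths from an initial to a final state whose vectors sum to zero (Greibach 1978). The resulting class of languages is closed under homomorphisms.

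**Corollary 9** *For a fading feature map, the language accepted by any isolated threshold is a blind counter language, and hence is multiple context-free.*

*Proof* An automaton that remembers the last $K-1$ letters can accumulate $A\sigma_K(w)$ and then subtract a member of $F$. A blind counter language is a rational transduction of the word problem of $\mathbb Z^d$. This word problem is multiple context-free (Ho 2018), and that class is closed under rational transductions (Seki et al. 1991). □

### 4.1 The gap-weighted kernel

From now on $\phi$ consists of the letter counts and the gap-weighted features $\phi_{ab}$ of order two. This is the kernel used in the experiments of Clark et al. (2011). A *statistic* is an affine function of $\phi(w)$. The common zero set of finitely many statistics is planar. It is planar with a gap if every other string makes one of them exceed a fixed positive constant in absolute value.

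Summing a geometric series gives
$$(1-\lambda)\sum_b\phi_{ba}(w)=\lambda^2|w|_a-\lambda\sum_{i:\,w_i=a}\lambda^i.\tag{8}$$
So $\sum_{w_i=a}\lambda^i$ is a statistic. By symmetry so is $\sum_{w_i=a}\lambda^{|w|-i}$, and by summing over $a$ so is $\lambda^{|w|}$.

**Lemma 10** *Let $\Sigma$ be the edge set of a finite directed graph with vertices $\iota$ and $\tau$. Some statistic $Q$ vanishes on the walks from $\iota$ to $\tau$, and is at least $2(1-\lambda)/(1+\lambda)$ on all other strings.*

*Proof* Regard the vertices as orthonormal vectors. For $|w|=n$ and $0\le i\le n$, put $x_i=\operatorname{source}(w_{i+1})-\operatorname{target}(w_i)$, where $\operatorname{target}(w_0)=\iota$ and $\operatorname{source}(w_{n+1})=\tau$. Then $w$ is such a walk exactly when all the $x_i$ vanish. Define
$$Q(w)=\sum_{i,j=0}^n\lambda^{|i-j|}\langle x_i,x_j\rangle .$$
The numbers $\lambda^{|i|}$ are the Fourier coefficients of the Poisson kernel, whose minimum is $(1-\lambda)/(1+\lambda)$. So $Q(w)\ge\frac{1-\lambda}{1+\lambda}\sum_i\|x_i\|^2$, which gives the bound.

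Now expand $Q$ in sources and targets. A pair of positions $i<j$ contributes $\lambda^{j-i}$ times a function of $(w_i,w_j)$. A single position contributes a function of its letter. The terms involving $\iota$ or $\tau$ are constants, multiples of $\lambda^n$, or functions of $w_i$ times $\lambda^i$ or $\lambda^{n-i}$. Hence $Q$ is a statistic. □

**Theorem 11** *Fix any $\lambda\in(0,1)$, and let the alphabet vary.*

(a) *The homomorphic images of the languages that are planar with a gap are exactly the blind counter languages.*

(b) *The homomorphic images of the planar languages are exactly the recursively enumerable languages.*

*Proof* (a) One inclusion follows from Corollary 9. Conversely, take a blind counter automaton with one initial and one final state, and let $\Sigma$ be its set of transitions. The accepting paths are defined by $Q=0$ and integer equations on letter counts, so they form a planar language with a gap. Map each transition to the string it reads.

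(b) Membership in a planar language is decidable by linear algebra over $\mathbb Q(\lambda)$, which is a number field or a rational function field. This gives one inclusion.

Conversely, take a one-tape Turing machine, and end each configuration with a reserved symbol $\dashv$. Consider the two-track strings
$$\binom{\bot}{c_0}\binom{c_0'}{c_1}\cdots\binom{c'_{t-1}}{c_t}\binom{c'_t}{\bot},$$
where $\bot$ denotes an unused track. We require that $c_0$ be an initial configuration padded with blanks, and that $c'_t$ be accepting. We also require that $c_i$ have the same length as $c'_{i-1}$ and follow from it in one step. These strings form a regular language. Such a string is an accepting computation exactly when $c_0'\cdots c_t'=c_0\cdots c_t$.

Take an automaton for this language with one initial and one final state, reading one pair of symbols per transition. Choose $\rho$ with $\lambda^\rho\le1/2$. Subdivide each transition into $\rho$ edges, of which only the last carries the pair, and let $\Sigma$ be the set of edges.

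On an accepting walk the pair $\binom{\bot}{\dashv}$ occurs exactly once, at a position $i_0$ preceding all upper symbols. For each configuration symbol $x$ impose the equation
$$\sum_{i:\ w_i\text{ has upper symbol }x}\lambda^{i-i_0}=\sum_{i:\ w_i\text{ has lower symbol }x}\lambda^{i}.$$
On accepting walks the left side is $\lambda^{-1}$ times a sum of features $\phi_{ab}$. The right side is a statistic by (8).

Both sides are finite sums of distinct powers of $\lambda^\rho\le1/2$, so they agree exactly when their exponents agree. Thus these equations say that the two tracks spell the same string. Together with $Q=0$ they define the accepting computations as a planar language. A homomorphism extracts the input from $c_0$. □

### 4.2 One hyperplane is not enough

If $L$ is planar with a gap, one might expect that $F$ in (1) could be a single point. This is false.

**Proposition 12** *For $\lambda=1/2$ there is a language that is planar with a gap for $\phi$, but is not planar for any $\sigma_K$.*

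*Proof* Consider the strings
$$t\;x_0^*\,b_1a_1^{n_1}c_1\,x_1^*\cdots b_5a_5^{n_5}c_5\,x_5^*,$$
where the first letter $t$ is one of the six vectors
$$00000,\quad11000,\quad10100,\quad10010,\quad21110,\quad t^\circ=10000 .$$
These strings are the walks between two vertices of a graph, so Lemma 10 applies.

Impose the integer equations on letter counts which say that $n_i=j-t_i$ for all $i$, where $j=n_5$. Since $\phi_{b_ic_i}=2^{-n_i-2}$, the quantity
$$2^{-n_1}-2^{-n_2}-2^{-n_3}-2^{-n_4}+2\cdot2^{-n_5}$$
is given by a statistic. It equals $2^{-j}$ when $t=t^\circ$, and $0$ for the other five letters. Require it to equal $\frac14|w|_{t^\circ}$. The resulting language $L$ allows only $j=2$ after $t^\circ$, and every admissible $j$ otherwise. A string failing only this last equation fails it by at least $1/8$, so $L$ is planar with a gap.

Let $\Phi$ be an affine function of $\sigma_K$ vanishing on $L$. Give every run of $x_i$ length $K$. On such strings $\Phi=\beta_t+\sum_iV_i(n_i)$, where each $V_i$ is affine for large arguments. Put $D_i(j)=V_i(j-1)-V_i(j)$.

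Comparing the second, third and fourth letters with the first shows that $D_1(j)+D_i(j)$ is constant for $j\ge2$, for each of $i=2,3,4$. Comparing the fifth with the first shows that $D_1(j-1)+\sum_{i=1}^4D_i(j)$ is constant for $j\ge2$. Hence so is $D_1(j-1)-2D_1(j)$. Since $D_1$ is eventually constant, backward induction shows that it is constant.

After $t^\circ$ we have $\Phi=\beta_{t^\circ}-\beta_{00000}+D_1(j)$ for $j\ge2$. This vanishes at $j=2$, and so also at $j=3$. Thus every hyperplane containing $\sigma_K(L)$ contains the image of a string outside $L$. □

## 5 Discussion

The examples of Clark et al. (2011) include languages of both kinds. Once zero exponents and the empty string are allowed, **Mix**, **GermScramb**, **AnBnCn**, **An–Dn**, **An–En**, **DepBranch** and **AnBmCnDm** are planar with a gap. Each is defined by integer equations on letter counts and an ordering of classes of letters. A string violating the ordering has an adjacent pair out of order, which gives a forbidden feature a value of at least $\lambda^2$.

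By contrast, Lemma 2 shows that no fading map isolates **CrossDepDA**, their model of Swiss German. That language contains the first but not the second of
$$\mathsf a^j\mathsf b\,\mathsf a^{j+1}\,\mathsf e^{j}\mathsf f\,\mathsf e^{j+1}\qquad\text{and}\qquad\mathsf a^j\mathsf b\,\mathsf a^{j+1}\,\mathsf e^{j+1}\mathsf f\,\mathsf e^{j},$$
which have the same ends and edge counts in $B_j$.

The failure occurs at modest lengths. These two walks can be cut into the same three subwalks, so their images are within $4\delta(j)$. For $\phi$ we have $\delta(j)\le\lambda^{j+2}/(1-\lambda)^2$, which is $2^{-j}$ at the experimental value $\lambda=1/2$. Taking $j=19$ gives an ungrammatical string of length 80 with squared residual at most $2^{-34}<10^{-10}$, from any hyperplane containing the language. The strings used in the experiments were mostly shorter than 20.

The fading hypothesis cannot be dropped. With unweighted subsequences of length at most two, $\{a^nb^nc^{n^2}:n\ge0\}$ is defined by integer equations, and so is planar with a gap. It is not semilinear, and hence not multiple context-free.

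Our proof uses compactness and gives no bound on $K$. We also do not know whether one can decide, from a finite sample, if the hyperplane it spans has a gap.

## 6 Conclusion

The languages isolated by fading feature maps are exactly the preimages of finitely many parallel hyperplanes in substring counts. So whenever a gap-weighted hyperplane has an isolated threshold, the language accepted is mildly context-sensitive and can be defined without any decay factor. The further power of the kernel, from copying to Turing machine computations, depends on distinguishing zero from arbitrarily small residuals.
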